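\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Res}{Res}

\begin{document}
\title{Pathological Periods of Networked Sampled-data Systems:\\ Realization and Worst-case Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sampling periods at which a controllable network of $N$ identical linear nodes fails the controllability rank condition are studied, with both control and transmission signals sampled and held. For a single system, such periods lie in finitely many arithmetic progressions, do not occur if the spectrum is real, and obey a Nyquist bound. All three properties fail for networks. First, for every controllable topology with a non-nilpotent matrix, the sets of pathological periods that arise as the node system varies are described exactly. They include the positive zero set of every real exponential polynomial that is nonzero at the origin. Deciding whether a pathological period exists is therefore NP-hard, and at least as hard as the Continuous Skolem Problem, even on a two-node cycle. Second, a fixed node with real spectrum gives $O(N^{\max\{2,\rho\}})$ pathological periods, where $\rho$ is the rank of the spectrum over the rationals, increased by one for a singular or nondiagonalizable state matrix. For every $\rho$ this exponent is optimal. Third, for a fixed integer node and integer weights with absolute row sums at most $L\ge2$, all pathological periods are at least $L^{-O(N^2)}$. For $L\ge16$, a stable two-state node with one scalar input attains this bound up to the constant in the exponent.
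\end{abstract}

\section{Introduction}
A digital controller acts only at sampling instants, so the choice of the sampling period is part of any controllability analysis. For a single linear system, the theorem of Kalman, Ho and Narendra \cite{khn} lists all candidate pathological periods in terms of the eigenvalues of the state matrix.

In a network, controllability depends jointly on the nodes, the inner couplings and the topology \cite{mimo}. Yang, Wang and Wang \cite{yww} introduced a model in which the signals exchanged by the nodes are sampled as well. They obtained eigenvector criteria and showed that a cycle can repair the pathological sampling of its nodes. They also proved that no period is harmful when the nodes are one-dimensional or have state matrix $I$ \cite[Corollaries 10 and 12]{yww}, and left non-pathological sampling conditions for general networks to future work. Later criteria cover multilayer networks \cite{multi}, heterogeneous nodes \cite{hetero}, and nodes of different dimensions \cite{lihao}.

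These criteria test a given period. To the best of our knowledge, it was not known which sets of periods can fail the test, how large these sets can be, or how close to zero they can come. The answers limit every possible non-pathological sampling condition for the model of \cite{yww}. Three results are proved here.
\begin{itemize}
\item[(1)] The possible sets of pathological periods are characterized on every controllable topology whose matrix is not nilpotent (Theorem \ref{thm:real}). The answer is the same for all these topologies, and each set is realized by a node that has no pathological period of its own. Hardness results follow (Corollary \ref{cor:hard}).
\item[(2)] For a fixed node with real spectrum, the number of pathological periods is at most a constant times a power of $N$. The exponent is set by the rational relations among the node eigenvalues, and each of its values is optimal for some node (Theorem \ref{thm:count}). The number can far exceed the $N^2$ weights of the network.
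\item[(3)] For a fixed integer node and integer weights with absolute row sums at most $L\ge16$, the first pathological period is at least $L^{-O(N^2)}$. It can be $L^{-\Omega(N^2)}$ already for a $2\times2$ diagonal state matrix (Theorem \ref{thm:small}).
\end{itemize}

Several tools are borrowed. The matrix equation in Lemma \ref{lem:pbh} is a sampled form of the one in \cite{mimo}. The NP-hardness argument uses Kronecker's theorem in the manner of \cite{bell}. Lemma \ref{lem:signs} adapts the recursion of Carstensen \cite{car} for parametric shortest paths, as developed in \cite{ms,gr}, and uses the standard expression of a path sum as a determinant \cite{val}. Short expressions with very many real roots are also built in \cite{tau}; the difficulty here is that the available exponentials are fixed by the node and cannot change with $N$. The close eigenvalues in Theorem \ref{thm:small} follow the idea of Mignotte \cite{mig}, which was carried over to integer matrices in \cite{alps}.

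Section \ref{sec:pre} sets up the model, and Section \ref{sec:main} proves the characterization. Real node spectra and integer weights are treated in Sections \ref{sec:count} and \ref{sec:small}. Section \ref{sec:con} concludes.

\section{Preliminaries and Model Formulation}\label{sec:pre}
\subsection{Notations and Definitions}
The spectrum of $A$ is $\sigma(A)$, and $\|A\|$ is its largest absolute row sum. Put $\Gamma_A(h)=\int_0^he^{A\tau}d\tau$ and $\Delta_1=\diag\{1,0,\dots,0\}$. A \emph{form} is a homogeneous polynomial of positive degree. A \emph{real exponential polynomial} is a function $ce^{Fh}b$ of $h$, with a real row $c$, matrix $F$ and column $b$. A number $\theta\in\mathbb C$ is an \emph{uncontrollable mode} of a pair $(F,G)$ if the Popov-Belevitch-Hautus (PBH) matrix $[\theta I-F,G]$ does not have full row rank.

\subsection{Sampling of a Single System}
Let $(A,B)$ be real and controllable. By \cite{khn}, the pair $(e^{Ah},\Gamma_A(h)B)$ has no uncontrollable mode unless two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi\mathrm i/h$. The exceptional periods thus lie in finitely many arithmetic progressions. There are none if $\sigma(A)$ is real, and none below $\pi/\|A\|$.

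\subsection{The Networked Model}
The model of \cite{yww} is
\[
\dot x_i(t)=Ax_i(t)+\sum_{j=1}^Nw_{ij}HCx_j(kh)+\delta_iBu_i(kh),\qquad t\in(kh,(k+1)h],
\]
with $x_i\in\mathbb R^n$ and $\delta_i\in\{0,1\}$. Self-rings $w_{ii}\neq0$ are allowed. Write $K=HC$, which can be any real $n\times n$ matrix. The triple $(A,B,K)$ is the \emph{node}. The pair $W=[w_{ij}]$, $\Delta=\diag\{\delta_i\}$ is the \emph{topology}. Without sampling, the network has matrices
\[
\Phi=I_N\otimes A+W\otimes K,\qquad \Psi=\Delta\otimes B .
\]
Since $e^{Ah}=I+\Gamma_A(h)A$, the sampled network has matrices
\begin{equation}\label{eq:model}
\Phi_s=I+(I_N\otimes\Gamma_A(h))\Phi,\qquad \Psi_s=(I_N\otimes\Gamma_A(h))\Psi .
\end{equation}

\begin{definition}
The network is \emph{controllable} if $(\Phi,\Psi)$ is. For a controllable network, $h>0$ is \emph{pathological} if $(\Phi_s,\Psi_s)$ has an uncontrollable mode. The set of these periods is $\cP$. The subset for which there is a nonzero uncontrollable mode is $\cP_0$.
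\end{definition}

Reachability is lost on $\cP$. Controllability to the origin, the notion used in \cite[Lemma 4]{yww}, is lost on $\cP_0$. Every guarantee below is proved for $\cP$, and every constructed period lies in $\cP_0$. Hence the bounds and the hardness results hold for both notions.

Put $V=W^\top$ and
\[
T_A=\begin{cases}\Gamma_A(h)^{-1}(\theta I-e^{Ah})&\text{in the sampled case},\\ \theta I-A&\text{in the continuous case}.\end{cases}
\]
The inverse exists whenever $A$ has no nonzero purely imaginary eigenvalue, which is true of all nodes constructed below. For a scalar $a$, $T_a$ is a scalar.

\begin{lemma}\label{lem:pbh}
In either case, if $T_A$ is defined, then $\theta$ is an uncontrollable mode if and only if some nonzero $Y\in\mathbb C^{N\times n}$ satisfies
\begin{equation}\label{eq:Y}
YT_A=VYK,\qquad \Delta YB=0 .
\end{equation}
Moreover, if $(W,\Delta)$ is controllable, then for all matrices $U,M$,
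\begin{equation}\label{eq:obs}
VU=UM,\quad\Delta U=0\quad\Longrightarrow\quad U=0 .
\end{equation}
Both statements also hold for complex $W$.
\end{lemma}
\begin{IEEEproof}
Split a left null vector of the PBH matrix into rows $\eta_1,\dots,\eta_N$ of length $n$. Taking $\eta_i\Gamma_A(h)$, or $\eta_i$ in the continuous case, as the $i$th row of $Y$ gives (\ref{eq:Y}), and this step is reversible. In (\ref{eq:obs}), $\Delta V^jU=\Delta UM^j=0$ for all $j\ge0$, so $U=0$ by the Kalman criterion.
\end{IEEEproof}

Accordingly, $K$ and $B$ will be specified through the linear maps $Y\mapsto YK$ and $Y\mapsto YB$.

\begin{lemma}\label{lem:minors}
For a variable $n\times n$ matrix $\Xi$, let $\mu_1,\mu_2,\dots$ be the maximal minors of the Kalman matrix of
\begin{equation}\label{eq:pair}
\big((I_N\otimes\Xi)\Phi,\ (I_N\otimes\Xi)\Psi\big)
\end{equation}
that are not identically zero. They are forms in $\Xi$. For a controllable network, some $\mu_i(I)\neq0$, and $h\in\cP$ if and only if all $\mu_i(\Gamma_A(h))=0$. In particular, all sufficiently small periods are non-pathological.
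\end{lemma}
\begin{IEEEproof}
Each column of the Kalman matrix is homogeneous in $\Xi$. The choice $\Xi=I$ gives $(\Phi,\Psi)$, and $\Xi=\Gamma_A(h)$ gives $(\Phi_s-I,\Psi_s)$. Finally, $\Gamma_A(h)/h\to I$ as $h\to0$.
\end{IEEEproof}

\section{Main Results}\label{sec:main}
This section shows that Lemma \ref{lem:minors} is the only restriction on $\cP$.

\begin{definition}
A set $\cZ$ is \emph{admissible} if
\[
\cZ=\{h>0:\ P(g_1(h),\dots,g_k(h))=0\},
\]
where the $g_i$ are real exponential polynomials with $g_i(0)=0$, and $P$ is a real form with $P(g_1'(0),\dots,g_k'(0))\ne0$.
\end{definition}

The positive zero set of any real exponential polynomial $f$ with $f(0)\neq0$ is admissible: take $g_1(h)=hf(h)$ and $P(x)=x$.

Two lemmas are needed. The first enlarges a node so that different eigenvalues of $W$ no longer interact.

\begin{lemma}\label{lem:ext}
Let $(A_0,B_0,K_0)$ be a node such that $A_0$ has no eigenvalue on the imaginary axis, and let $N\ge1$. There is a node $(A,B,K)$ with the following property, in the sampled case for every $h>0$ and in the continuous case. For every controllable $(W,\Delta)$ with $W$ complex of order at most $N$, equation (\ref{eq:Y}) has a nonzero solution if and only if some $\lambda\in\sigma(W)$ and some row $\xi\ne0$ satisfy
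\begin{equation}\label{eq:xi}
\xi T_{A_0}=\lambda\xi K_0,\qquad\xi B_0=0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For each column $b$ of $B_0$, each $a\in\{-1,-2\}$ and each $k\in\{1,\dots,2N\}$, append one state with diagonal entry $a$ in $A$, and one input. Let $u_{bak}$ be the corresponding column of $Y$, and let $Y_0$ consist of the old columns. Choose $K$ and $B$ so that (\ref{eq:Y}) reads
\[
Y_0T_{A_0}=VY_0K_0,\quad \Delta Y_0B_0=0,\quad T_au_{bak}=kV(u_{bak}+Y_0b),\quad\Delta u_{bak}=0 .
\]
The scalars $T_{-1}$ and $T_{-2}$ cannot both vanish. Fix $a$ with $T_a\neq0$, fix $b$, and put $y=Y_0b$ and $\tau_k=T_a/k$. Then
\[
(\tau_kI-V)(u_{bak}+y)=\tau_ky,\qquad\Delta(u_{bak}+y)=0 .
\]
At least $N$ of the $2N$ distinct nonzero numbers $\tau_k$ lie outside $\sigma(V)$, and for these $\Delta(\tau_kI-V)^{-1}y=0$. The vector polynomial $\Delta\,\mathrm{adj}(\tau I-V)y$ has degree less than $N$, so it vanishes identically. Expanding the resolvent at infinity gives $\Delta V^jy=0$ for all $j$, hence $y=0$.

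Thus $Y_0B_0=0$, and then every appended column vanishes by (\ref{eq:obs}). The solutions of (\ref{eq:Y}) are therefore the matrices $[Y_0,0]$ with $Y_0T_{A_0}=VY_0K_0$ and $Y_0B_0=0$. This space is invariant under left multiplication by $V$. If it is nonzero, it contains a nonzero element with $VY_0=\lambda Y_0$, and any nonzero row of that $Y_0$ solves (\ref{eq:xi}). Conversely, given $\xi$, take $Y_0=v\xi$ with $v$ an eigenvector of $V$ for $\lambda$.
\end{IEEEproof}

The second lemma builds a node that responds to only one eigenvalue of $W$, and evaluates $P$ there.

\begin{lemma}\label{lem:node}
For every admissible $\cZ$ there is a node $(A_0,B_0,K_0)$, with no eigenvalue of $A_0$ on the imaginary axis, such that the following holds for $|\lambda|\le1$. In the sampled case, (\ref{eq:xi}) has a nonzero solution if and only if $\lambda=1$, $\theta=e^h$ and $h\in\cZ$. In the continuous case it has none.
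\end{lemma}
\begin{IEEEproof}
Multiplying all $g_i$ by a common factor $e^{-\kappa h}$ changes neither $\cZ$ nor $g_i'(0)$. So one may assume $g_i'(h)=ce^{Fh}b_i$ with a common real Hurwitz matrix $F$ and a common row $c\neq0$. Then $g_i(h)=c\Gamma_F(h)b_i$.

Let $d=\deg P$ and write $P(x)=\sum_{|\omega|=d}p_\omega x_\omega$. Here $\omega$ runs over words in $\{1,\dots,k\}$, and $x_\omega$ is the product of the corresponding variables. Consider rows $u=(u_\omega)$ and $w=(w_\omega)$, with one block of the size of $c$ for each word of length less than $d$. Let $G=\diag\{F,\dots,F\}$ have the same block structure. The linear conditions
\[
w_\emptyset\in\mathbb Cc,\qquad w_{\omega i}=(u_\omega b_i)c\quad(|\omega|\le d-2),\qquad\sum_{|\omega|=d-1}\sum_ip_{\omega i}u_\omega b_i=0
\]
can be written as $[u,w]\Omega=0$ with a real matrix $\Omega$. Suppose that $u_\omega=w_\omega\Xi$ for all $\omega$ and some matrix $\Xi$, and put $x_i=c\Xi b_i$. The conditions then say that $w_\omega=tx_\omega c$ for a scalar $t$ and that $tP(x)=0$. Hence such a pair $[u,w]\neq0$ exists if and only if
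\begin{equation}\label{eq:P}
P(c\Xi b_1,\dots,c\Xi b_k)=0 .
\end{equation}

Now let $\xi=[v,v',s,s',u']$, where $v=[u,w]$, the rows $v',s,s'$ have the size of $v$, and $u'$ has the size of $u$. Define
\begin{align*}
A_0&=\diag\{I,\ 2I,\ -I,\ I,\ G\},\\
\xi K_0&=[0,\ 2(s-v),\ v,\ 0,\ w-uG],\\
\xi B_0&=[v'-v,\ s'-s,\ u'-u,\ v\Omega].
\end{align*}
After the primed rows are eliminated, (\ref{eq:xi}) becomes
\begin{gather*}
T_1v=T_1s=0,\qquad T_{-1}s=\lambda v,\qquad T_2v=2\lambda(s-v),\\
uT_G=\lambda(w-uG),\qquad v\Omega=0 .
\end{gather*}
A nonzero solution requires $T_1=0$. This means $\theta=e^h$ in the sampled case and $\theta=1$ in the continuous case. In both cases direct calculation gives
\[
T_{-1}=\theta+1,\qquad T_2=-\frac{2\theta}{\theta+1}.
\]
Thus $s=\lambda v/(\theta+1)$, so $v\neq0$, and the equation for $T_2$ reduces to $(\lambda-1)(\lambda-\theta)=0$. Since $|\lambda|\le1\le\theta$, this holds exactly when $\lambda=1$.

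What remains is $u(T_G+G)=w$ and $[u,w]\Omega=0$. In the sampled case $T_G+G=(\theta-1)\Gamma_G(h)^{-1}$, so $\Xi=\Gamma_F(h)/(\theta-1)$, and (\ref{eq:P}) says that $h\in\cZ$. In the continuous case $T_G+G=I$, so $\Xi=I$, and (\ref{eq:P}) fails by admissibility.
\end{IEEEproof}

\begin{theorem}\label{thm:real}
Let $(W,\Delta)$ be controllable, with $W$ not nilpotent. A set $\cZ$ equals $\cP$ for some controllable network with this topology if and only if $\cZ$ is admissible. The node can be chosen so that $\cP_0=\cP$ and so that $(e^{Ah},\Gamma_A(h)B)$ has no uncontrollable mode for any $h>0$.
\end{theorem}
\begin{IEEEproof}
Necessity: In Lemma \ref{lem:minors}, let $d_i=\deg\mu_i$ and $d=\prod_id_i$. Take $P=\sum_i\mu_i^{2d/d_i}$, and take the entries of $\Gamma_A(h)$ as the $g_j$. Since $\Gamma_A(0)=0$ and $\Gamma_A'(0)=I$, the set $\cP$ is admissible.

Sufficiency: Apply Lemma \ref{lem:ext} to the node of Lemma \ref{lem:node}, obtaining $(A,B,K)$. Let $\lambda_*\neq0$ be an eigenvalue of $W$ of largest modulus. The node $(A,B,K/\lambda_*)$ on $W$ gives the same network as $(A,B,K)$ on $W/\lambda_*$. The matrix $W/\lambda_*$ has the eigenvalue $1$ and spectral radius $1$. By the two lemmas, this network is controllable and $\cP=\cP_0=\cZ$.

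If $\lambda_*$ is not real, take a real $2\times2$ matrix $J$ with eigenvalues $\lambda_*,\bar\lambda_*$, and use the real node $(I_2\otimes A,I_2\otimes B,J^{-1}\otimes K)$. After a complex change of state and input coordinates, the network is the direct sum of the networks built for $\lambda_*$ and $\bar\lambda_*$. Both are eigenvalues of $W$ of largest modulus, so the conclusion persists.

Finally, the isolated node is the network of order one with $W=0$ and $\Delta=1$. Here $\lambda=0$, so the two lemmas show that it has no uncontrollable mode.
\end{IEEEproof}

\begin{example}
On any directed cycle with one driven node, each of the following is the set of pathological periods for some node:
\begin{itemize}
\item any finite subset of $(0,\infty)$, from a polynomial $f$;
\item the set $\{1,4,7,\dots\}$, from $f(h)=\sin(\pi(h-1)/3)$;
\item the positive solutions of $1-\cos h=e^{-h}$, which include pairs exponentially close to $2\pi k$ as $k\to\infty$.
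\end{itemize}
The numbers of states and inputs of the node depend on the set and on $N$.
\end{example}

\begin{remark}
The assumption on $W$ cannot be dropped, because no directed tree has $\cP=\{1,4,7,\dots\}$. To see this, read (\ref{eq:model}) also for negative $h$, and note that $\Gamma_A(-h)=-e^{-Ah}\Gamma_A(h)$. If this matrix is singular, the rank condition fails at both $h$ and $-h$. Otherwise, every mode $\theta\in\sigma(\Phi_s)=\sigma(e^{Ah})$ is nonzero, and replacing $(\theta,h)$ by $(1/\theta,-h)$ replaces $T_A$ by $T_A/\theta$. Dividing row $i$ of $Y$ by $\theta^{\mathrm{depth}(i)}$ restores (\ref{eq:Y}). So on a tree the rank condition fails at $h$ if and only if it fails at $-h$. Now each sequence $\mu_i(\Gamma_A(1+3k))$, $k\in\mathbb Z$, obeys a linear recurrence with nonzero characteristic roots. If it vanishes for $k\ge0$, it vanishes for $k=-1$. Hence $2\in\cP$.
\end{remark}

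The \emph{Continuous Skolem Problem} asks, for rational $c,F,b$, whether $ce^{Fh}b=0$ for some $h\ge0$. Its decidability was left open in \cite{bell,cow}.

\begin{corollary}\label{cor:hard}
Fix a directed cycle with $N\ge2$ nodes, unit weights and $\Delta=\Delta_1$. Consider the problem of deciding whether $\cP\ne\emptyset$, given a rational node for which the network is controllable. The Continuous Skolem Problem reduces to it in polynomial time, and it is NP-hard. The same holds for $\cP_0$.
\end{corollary}
\begin{IEEEproof}
Let $f(h)=ce^{Fh}b$. If $f(0)=0$, the Skolem instance is trivially positive. Otherwise use $g_1(h)=he^{-\kappa h}f(h)$ with an integer $\kappa>\|F\|$, together with $P(x)=x$ and $\lambda_*=1$. The function $g_1'$ has a rational Hurwitz realization of twice the order of $F$, so the construction gives a rational node in polynomial time.

For NP-hardness, take a graph with edge set $E$ and maximum cut size $k^*$, and an integer $k\ge1$. With $p_i$ the $i$th prime, put
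\[
f(h)=2k-1-\sum_{\{i,j\}\in E}\big(1-\cos(\sqrt{p_i}\,h)\cos(\sqrt{p_j}\,h)\big).
\]
Each product of cosines has a rational realization of order four, and $f(0)>0$. The numbers $\sqrt{p_i}$ are linearly independent over $\mathbb Q$, so by Kronecker's theorem the vector of cosines takes a dense set of values in its cube. A multi-affine function attains its extrema at vertices of the cube. Hence $\inf_{h\ge0}f(h)=2(k-k^*)-1$, and $f$ has a positive zero if and only if $k^*\ge k$.
\end{IEEEproof}

\section{Networked Sampled-data Systems with Real Node Spectra}\label{sec:count}
In this section the node is fixed, $\sigma(A)$ is real, and the topology varies. Let $\rho(A)$ be the dimension of the $\mathbb Q$-span of $\sigma(A)$, increased by one if $A$ is singular or not diagonalizable. Two special nodes and a determinant are prepared first.

\subsection{Two Special Nodes}
The first node is
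\begin{equation}\label{eq:two}
A=\diag\{-5,-10\},\qquad B=[1,1]^\top,\qquad K=I_2 .
\end{equation}

\begin{lemma}\label{lem:two}
Let $(W,\Delta_1)$ be controllable. The network with node (\ref{eq:two}) is controllable if and only if no two eigenvalues of $W$ have difference $5$. In that case, $h\in\cP$ if and only if
\begin{equation}\label{eq:coll}
\tfrac12(1+e^{-5h})(10-\lambda')=5-\lambda\quad\text{for some }\lambda,\lambda'\in\sigma(W).
\end{equation}
The corresponding uncontrollable mode is $\theta=e^{-5h}+\lambda(1-e^{-5h})/5$.
\end{lemma}
\begin{IEEEproof}
Equation (\ref{eq:Y}) reads $Vy_1=T_{-5}y_1$, $Vy_2=T_{-10}y_2$, $\Delta_1(y_1+y_2)=0$. By (\ref{eq:obs}), every eigenvector of $V$ has a nonzero first entry. So a nonzero solution exists exactly when $\lambda=T_{-5}$ and $\lambda'=T_{-10}$ both lie in $\sigma(W)$. In the continuous case this means $\theta=\lambda-5=\lambda'-10$. In the sampled case it means $\theta-1=\Gamma_{-5}(h)(\lambda-5)=\Gamma_{-10}(h)(\lambda'-10)$, and $\Gamma_{-10}(h)/\Gamma_{-5}(h)=(1+e^{-5h})/2$.
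\end{IEEEproof}

For the second node, let $a_0<a_1<\dots<a_r<0$ with $r\ge1$. Write $Y=[y_0,\dots,y_r]$ and define
\begin{equation}\label{eq:uni}
\begin{gathered}
A=\diag\{a_0,\dots,a_r\},\qquad YK=[0,\ y_0+y_r,\ y_1,\dots,y_{r-1}],\\
YB=[y_1-y_0,\dots,y_r-y_0].
\end{gathered}
\end{equation}
Put $\pi_0=2$ and, for $1\le k\le r$,
\[
\pi_k(h)=\prod_{j=1}^k a_j\frac{e^{a_0h}-e^{a_jh}}{e^{a_jh}-1}\quad(h>0),\qquad\pi_k(0)=\prod_{j=1}^k(a_0-a_j).
\]
These functions never vanish.

\begin{lemma}\label{lem:uni}
Let $M_0,\dots,M_r$ be real $q\times q$ matrices, and let $f(h)=\det\sum_k\pi_k(h)M_k$. If $M_r$ is invertible and $f(0)\neq0$, there is a controllable network of $rq$ nodes (\ref{eq:uni}) with $\cP=\cP_0=\{h>0:f(h)=0\}$.
\end{lemma}
\begin{IEEEproof}
Split $y\in\mathbb C^{rq}$ into blocks $y^0,\dots,y^{r-1}\in\mathbb C^q$. Let $\Delta$ select the first block, and put
\[
Vy=\Big(y^1,\dots,y^{r-1},\ -M_r^{-1}\sum_{k<r}M_ky^k\Big).
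\]
The first block of $V^ky$ is $y^k$ for $k<r$, so the topology is controllable. Equation (\ref{eq:Y}) reads
\[
T_{a_0}y_0=0,\quad T_{a_1}y_1=V(y_0+y_r),\quad T_{a_k}y_k=Vy_{k-1}\ (k\ge2),\quad\Delta y_0=\dots=\Delta y_r .
\]
If $y_0=0$, then (\ref{eq:obs}) applies to $U=[y_1,\dots,y_r]$ and gives $Y=0$. So a nonzero solution requires $T_{a_0}=0$, which in the sampled case means $\theta=e^{a_0h}\neq0$. Then $T_{a_1}\cdots T_{a_k}=\pi_k(h)$, with $h=0$ representing the continuous case.

The first three equations are solved by choosing $y=y_0+y_r$ freely and setting $y_k=V^ky/\pi_k$ for $k\ge1$. The last one holds if and only if, for some $v\in\mathbb C^q$, the first block of $V^ky$ equals $\pi_kv$ for $k=0,\dots,r$. This says that $y^k=\pi_kv$ for $k<r$ and $\sum_k\pi_kM_kv=0$. A nonzero solution therefore exists exactly when $f(h)=0$.
\end{IEEEproof}

\subsection{A Determinant with Many Sign Changes}
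\begin{lemma}\label{lem:signs}
Let $b_1,\dots,b_\rho\in\mathbb R$ be linearly independent over $\mathbb Q$, and let $\zeta_k(h)=e^{b_kh+O(1)}$ be positive functions on $[1,\infty)$. For every $\varepsilon>0$ and all large $q$, there are real matrices $M_0,\dots,M_\rho$ of order at most $q$ such that $\det(M_0+\sum_k\zeta_k(h)M_k)$ changes sign at least $q^{\rho-\varepsilon}$ times.
\end{lemma}
\begin{IEEEproof}
Fix $m\ge1$ and an even $p\geq2$. Put $R=3^mp$ and $\omega_j=(4p)^{-j}$. The plan is to build a graph whose cheapest path reads off $m$ digits of a parameter $t$, and to sign each path by the parity of the last digit.

\emph{Step 1: Scales.} Let $Q=\lceil(16R)^{m/\rho}\rceil$. The sums $\sum_k\nu_kb_k$ with integers $0\le\nu_k\le Q$ are distinct, and there are more than $(16R)^m$ of them. List them as $x_0<x_1<\cdots$, and put
\[
\kappa_j=\min_i\big(x_{i+(16R)^{m-j}}-x_i\big),\qquad j=0,\dots,m .
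\]
Then $\kappa_{j-1}\ge16R\kappa_j>0$. Each $\kappa_j$ is an integer combination of the $b_k$ with coefficients of modulus at most $Q$.

\emph{Step 2: A recursive program.} The program $\Pi_j(\alpha)$ acts on an integer register $z$ and accumulates a cost. The program $\Pi_0(\alpha)$ pays $-\alpha zt$ and leaves $z$ unchanged. For $j\ge1$, $\Pi_j(\alpha)$ does the following:
\begin{itemize}
\item[(a)] run $\Pi_{j-1}(\alpha-\kappa_j)$;
\item[(b)] choose $d\in\{0,\dots,p-1\}$, pay $\omega_j(\alpha zd+\kappa_jd^2/2)$, then add $d$ to $z$;
\item[(c)] run $\Pi_{j-1}(2\kappa_j)$;
\item[(d)] choose $d'\in\{0,\dots,p-1\}$, pay $\omega_j\kappa_jd'^2/2$, then subtract $d'$ from $z$;
\item[(e)] run $\Pi_{j-1}(-\kappa_j)$.
\end{itemize}
The choices in (b) and (d) are said to have level $j$. Start $\Pi_m(0)$ at $z=0$. It makes $3^m-1$ choices, so $|z|\le R$ throughout. By downward induction, each call $\Pi_j(\alpha)$ with $j<m$ has $|\alpha|\le2\kappa_{j+1}$. Thus every call satisfies
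\begin{equation}\label{eq:alpha}
|\alpha|R\le\kappa_j/8 .
\end{equation}

\emph{Step 3: The cheapest run.} Fix a test point $t=\sum_{j=1}^md_j\omega_j$ with $d_j\in\{0,\dots,p-1\}$. Put $\phi_j=\sum_{i>j}d_i\omega_i$, so that $\phi_0=t$ and $0\le\phi_j\le\omega_j/4$. The \emph{error} $E$ of a run is the sum, over its choices, of the distance from the chosen digit to $d_j$, where $j$ is the level of the choice. Additions and subtractions are paired at each level, so a complete call changes $z$ by at most its error.

We claim that there are constants $c_j$, independent of $\alpha$ and $z$, such that every call $\Pi_j(\alpha)$ entered at $z$ satisfies
\begin{equation}\label{eq:cost}
\text{cost}\ \ge\ c_j-\alpha z\phi_j+\kappa_j\omega_jE/8,\qquad\text{with equality if }E=0 .
\end{equation}
For $j=0$ this holds with $c_0=0$. For $j\ge1$, let $E'$ be the total error of the three subcalls, and let the first two change the register by $z_1$ and $z_2$. Then $|z_1|+|z_2|\le E'$. The subcalls are entered at $z$, at $z+z_1+d$, and at $z+z_1+z_2+d-d'$. By induction, the cost is at least
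\[
3c_{j-1}-\phi_{j-1}\big[\alpha z+\kappa_j(d+d'+z_1-z_2)\big]+\omega_j\Big[\alpha(z+z_1)d+\kappa_j\frac{d^2+d'^2}{2}\Big]+\frac{\kappa_{j-1}\omega_{j-1}E'}{8},
\]
with equality if $E'=0$. Substitute $d=d_j+e$, $d'=d_j+e'$ and $\phi_{j-1}=d_j\omega_j+\phi_j$. The expression becomes $c_j-\alpha z\phi_j+S_1+S_2$, where
\begin{align*}
c_j&=3c_{j-1}+\kappa_j(\omega_jd_j^2-2d_j\phi_{j-1}),\\
S_1&=\kappa_j\omega_j(e^2+e'^2)/2-\kappa_j\phi_j(e+e')+\alpha z\omega_je,\\
S_2&=\kappa_{j-1}\omega_{j-1}E'/8-\kappa_j\phi_{j-1}(z_1-z_2)+\alpha d\omega_jz_1 .
\end{align*}
Since $e,e'$ are integers and $|z|,d\le R$, inequality (\ref{eq:alpha}) gives
\begin{align*}
S_1&\ge\kappa_j\omega_j\big(\tfrac12-\tfrac14-\tfrac18\big)(|e|+|e'|),\\
S_2&\ge\kappa_j\big(2R\omega_{j-1}-\omega_{j-1}/4-\omega_j/8\big)E'\ge\kappa_j\omega_jE'/8 .
\end{align*}
Both $S_1$ and $S_2$ vanish when $E=|e|+|e'|+E'=0$. This proves (\ref{eq:cost}). Hence the error-free run is the unique cheapest run of $\Pi_m(0)$.

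\emph{Step 4: The determinant.} The runs are the source-to-sink paths of a layered graph with $O(3^m)$ layers and at most $2R+1$ vertices per layer. Let $\Lambda\ge1$. Give a choice edge of cost $\gamma$ the constant weight $e^{-\Lambda\gamma}$. In part (b) of the outermost call, multiply this weight by $(-1)^d$.

In a call $\Pi_0(\alpha)$, the number $\alpha$ is an integer combination of $\kappa_1,\dots,\kappa_m$ with coefficients of modulus at most $2$. So $\alpha z=\sum_k\nu_kb_k$ with integers $|\nu_k|\le D:=2mRQ$. Give the corresponding edge the weight
\[
e^{-\Lambda\alpha z}\prod_k\zeta_k(h)^{\nu_k+D}.
\]
Subdivide it into at most $2\rho D+1$ edges, each weighted by a constant or by one $\zeta_k$. For fixed $m$ and $\rho$, the graph now has $O(RD)=O(p^{2+m/\rho})$ vertices.

Let $f(h)$ be the sum of the weights of all source-to-sink paths. The weighted adjacency matrix $X(h)$ is nilpotent, so $\det(I-X)=1$ and $f$ is an entry of $(I-X)^{-1}$. Thus $f$ is, up to sign, a minor of $I-X$, which is a determinant of the required form.

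Every run contains $3^m$ calls of $\Pi_0$. At $h=\Lambda(1+t)$ one therefore has
\[
f(h)\prod_k\zeta_k(h)^{-3^mD}=\sum_{\text{runs}}\pm\exp\big(-\Lambda\cdot\text{cost}+O(1)\big),
\]
where $O(1)$ is bounded independently of $\Lambda$. For large $\Lambda$, the cheapest run dominates at each of the $p^m$ test points, and $f$ has sign $(-1)^{d_m}$ there. The test points are ordered lexicographically by their digits and $p$ is even, so these signs alternate. This gives $p^m-1$ sign changes. Finally, choose $m$ with $m/(2+m/\rho)>\rho-\varepsilon$, and take the largest even $p$ for which the above bound on the order is at most $q$.
\end{IEEEproof}

\subsection{The Number of Pathological Periods}
\begin{theorem}\label{thm:count}
(1) If $\sigma(A)$ is real, there is a constant $c_A$ such that every controllable network of $N$ nodes with state matrix $A$ satisfies
\[
|\cP|\le c_AN^{\max\{2,\rho(A)\}} .
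\]
(2) Let $a_1,\dots,a_r$ in (\ref{eq:uni}) span a $\mathbb Q$-space of dimension $\rho'$. For every $\varepsilon>0$ and all large $N$, some controllable network of $N$ nodes (\ref{eq:uni}) has $|\cP_0|\ge N^{\rho'-\varepsilon}$.

(3) For every $N$, some controllable network of $N$ nodes (\ref{eq:two}) has $|\cP_0|=N^2$.

Consequently, for each $\rho\ge1$ there is a node with $\rho(A)=\rho$ for which the exponent in (1) cannot be lowered.
\end{theorem}
\begin{IEEEproof}
(1) Put $\rho=\rho(A)$. Let the numbers $\beta_i$ form a $\mathbb Z$-basis of the group generated by $\sigma(A)$. Let $x(h)\in\mathbb R^\rho$ list the functions $e^{\beta_ih}$, together with $h$ if $A$ is singular or not diagonalizable. For a suitable real $\beta$, one has $e^{\beta h}\Gamma_A(h)=\Xi(x(h))$ with a polynomial matrix $\Xi$. Let $d\ge1$ bound its degree.

By Rolle's theorem, a nonzero real function $\sum_jp_j(h)e^{\nu_jh}$, with polynomials $p_j$ and distinct real $\nu_j$, has fewer than $\sum_j(1+\deg p_j)$ real zeros. Taking real or imaginary parts gives the following fact.
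\begin{itemize}
\item[($*$)] A nonzero complex polynomial of degree at most $D$ vanishes at $x(h)$ for fewer than $(D+1)^\rho$ values of $h$.
\end{itemize}

By Lemma \ref{lem:minors}, $h\in\cP$ if and only if the pair (\ref{eq:pair}) with $\Xi=\Xi(x(h))$ has an uncontrollable mode. Bring $W$ to Jordan form. The state matrix of (\ref{eq:pair}) then splits into one block for each $\lambda\in\sigma(W)$. If $m_\lambda$ is the algebraic multiplicity of $\lambda$, this block has characteristic polynomial $\chi_\lambda^{m_\lambda}$, where
\[
\chi_\lambda(s,x)=\det\big(sI-\Xi(x)(A+\lambda K)\big).
\]
Let $\psi$ run over the distinct irreducible factors of the $\chi_\lambda$ in $\mathbb C[s,x]$, normalized to be monic in $s$. Each has total degree at most $nd$, and each $\chi_\lambda$ has at most $n$ of them. Put $m_\psi=\sum_{\lambda:\,\psi\mid\chi_\lambda}m_\lambda$, so that $\sum_\psi m_\psi\le nN$.

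Consider the PBH matrix of the subsystem formed by the blocks with $\psi\mid\chi_\lambda$. It has $nm_\psi$ rows. If $\psi$ divided all its maximal minors, then for every $h$ each root of $\psi(\cdot,x(h))$ would be an uncontrollable mode, contrary to Lemma \ref{lem:minors}. So some maximal minor $g_\psi$, of degree at most $ndm_\psi$, is not divisible by $\psi$.

Let $h\in\cP$, with uncontrollable mode $s$. Some $\psi$ vanishes at $(s,x(h))$. If a different factor $\psi'$ also vanishes there, then the resultant $\Res_s(\psi,\psi')$ vanishes at $x(h)$. Otherwise the left null vector is supported on the blocks with $\psi\mid\chi_\lambda$. Then $g_\psi(s,x(h))=0$, and $\Res_s(\psi,g_\psi)$ vanishes at $x(h)$. By Gauss's lemma these resultants are nonzero polynomials in $x$. Their degrees are at most $n^2d^2$ and $n^2d^2m_\psi$, respectively. By ($*$),
\[
|\cP|\le(nN)^2(n^2d^2+1)^\rho+\sum_\psi(n^2d^2m_\psi+1)^\rho\le(n^2d^2+1)^\rho\big((nN)^2+(nN)^\rho\big).
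\]

(2) Each $\pi_k$ has constant sign, and $|\pi_k(h)|=e^{b_kh+O(1)}$ on $[1,\infty)$ with $b_k=a_1+\dots+a_k$. Select $\rho'$ of the $b_k$ that are independent over $\mathbb Q$. Apply Lemma \ref{lem:signs} to the corresponding $|\pi_k|$, with $q=\lfloor N/r\rfloor$ and with $\varepsilon/2$ in place of $\varepsilon$. For large $N$ this gives a determinant $f=\det\sum_k\pi_kM_k$ with at least $N^{\rho'-\varepsilon}$ sign changes.

Add a sufficiently small positive multiple of $I$ to $M_r$. This makes $M_r$ invertible and $f(0)\neq0$, and it preserves the signs at the finitely many test points. Now apply Lemma \ref{lem:uni}. To reach exactly $N$ nodes, add isolated driven nodes. These are controllable, because $A$ is diagonal with distinct entries and $B$ has no zero row.

(3) Take a chain with $w_{i+1,i}=1$ and $\Delta=\Delta_1$. Add self-rings with algebraically independent weights $\lambda_1,\dots,\lambda_N\in(-16,-15)$. By Lemma \ref{lem:two} the network is controllable. The $N^2$ ratios $(5-\lambda_i)/(10-\lambda_j)$ are distinct and lie in $(1/2,21/25)$, so (\ref{eq:coll}) has exactly $N^2$ positive solutions. At each of them $e^{-5h}<17/25$, hence $\theta<17/25-24/25<0$.

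For the last statement, use (3) when $\rho=1$. When $\rho\ge2$, use (2) with $r=\rho$, with $a_1,\dots,a_r$ independent over $\mathbb Q$, and with $a_0=2a_1$.
\end{IEEEproof}

\begin{example}
Take (\ref{eq:uni}) with $A=-\diag\{4,\sqrt3,\sqrt2,1\}$. This stable four-state node has no oscillatory mode and no pathological period of its own. The largest number of pathological periods among its controllable $N$-node networks is $N^{3-o(1)}$, although such a network has only $N^2$ weights.
\end{example}

\section{Networked Sampled-data Systems with Integer Weights}\label{sec:small}
By Lemma \ref{lem:minors}, sufficiently fast sampling is always safe. The next theorem shows how fast it may have to be.

\begin{theorem}\label{thm:small}
(1) For every node with integer entries there is a constant $c$ with the following property. If a controllable network has integer weights with $\|W\|\le L$, where $L\ge2$, then it has no pathological period below $L^{-cN^2}$.

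(2) Let $N\ge6$ and $L\ge16$ be integers, and put $m=\lfloor N/3\rfloor-1$. There is a controllable network of $N$ nodes (\ref{eq:two}), with $\Delta=\Delta_1$, integer weights and $\|W\|\le L$, such that $\cP_0$ contains a period below $(L-1)^{-m^2}$.
\end{theorem}
\begin{IEEEproof}
(1) In Lemma \ref{lem:minors}, choose a minor $\mu$ with $\mu(I)\neq0$. The function $f(h)=\mu(\Gamma_A(h)/h)$ is entire, and $f(0)$ is a nonzero integer. For complex $|h|\le1$ one has $\|\Gamma_A(h)/h\|\le e^{\|A\|}$. Also $\|\Phi\|\le\|A\|+L\|K\|$. So the entries of the Kalman matrix have modulus at most $(c_1L)^{Nn}$, and
\[
|f(h)|\le(Nn)!\,(c_1L)^{N^2n^2}\le L^{c_2N^2},
\]
where $c_1,c_2$ depend only on the node. The Schwarz lemma gives $|f(h)-f(0)|\le2L^{c_2N^2}|h|$. Hence $f(h)\neq0$ for $|h|<L^{-(c_2+1)N^2}$.

(2) Put $\ell=L-1$. Start from the chain $w_{i+1,i}=1$. Divide its first $3m+3$ nodes into consecutive groups $G_1,G_2,G_3$ of $m+1$ nodes each. In each group add a unit edge from the last node to the first. Add one more unit edge from the first node of $G_3$ to the first node of $G_2$. Give the self-rings the weights
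\[
(0,-\ell,\dots,-\ell)\text{ on }G_1,\qquad(5,5-\ell,\dots,5-\ell)\text{ on }G_2,\qquad(5,\dots,5)\text{ on }G_3,
\]
and the weight $\ell$ on any remaining node. Then $\|W\|\le L$. The matrix $W$ is upper Hessenberg with unit subdiagonal, so $(W,\Delta_1)$ is controllable.

The matrix $W$ is also block triangular, with diagonal blocks on $G_1$, on $G_2\cup G_3$, and on each remaining node. Expanding the determinants over disjoint cycles shows that the first two blocks have characteristic polynomials $\chi_1(x)$ and $\chi_2(x-5)$, where
\[
\chi_1(x)=x(x+\ell)^m-1,\qquad\chi_2(x)=\chi_1(x)(x^{m+1}-1)-x^m .
\]
Apply Gershgorin's theorem to each block. The eigenvalues of the first lie within distance $2$ of $0$ or $-\ell$, and those of the second within distance $2$ of $5$ or $5-\ell$. The others equal $\ell$. Since $\ell\ge15$, a relation $\lambda'=\lambda+5$ between eigenvalues forces $\chi_1(\lambda)=\chi_2(\lambda)=0$. Then $\lambda^m=0$, which contradicts $\chi_1(0)=-1$. By Lemma \ref{lem:two}, the network is controllable.

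On $[0,\infty)$ one has $\chi_1'\ge15$, and $\chi_1$ has a root $\epsilon\in(0,\ell^{-m})$. At this root $\chi_2(\epsilon)=-\epsilon^m<0$. At $x=\epsilon-\epsilon^m\ge0$,
\[
\chi_2(x)\ge15\epsilon^m(1-x^{m+1})-\epsilon^m>0 .
\]
So $\chi_2$ has a root $\epsilon'\in(\epsilon-\epsilon^m,\epsilon)$. With $\lambda=\epsilon$ and $\lambda'=5+\epsilon'$, equation (\ref{eq:coll}) becomes
\[
1-e^{-5h}=\frac{2(\epsilon-\epsilon')}{5-\epsilon'}\in\big(0,\epsilon^m/2\big).
\]
Its solution satisfies $0<h<\epsilon^m<\ell^{-m^2}$. The mode $\theta$ in Lemma \ref{lem:two} is positive, so $h\in\cP_0$.
\end{IEEEproof}

\begin{example}
For $N=15$ and $L=16$, the construction has a pathological period below $15^{-16}<2\times10^{-19}$. Here $\|\Phi\|\le26$. If only the control channel were sampled, every period below $\pi/26$ would be safe by \cite{khn}.
\end{example}

\begin{remark}
Networks with $A=I$ keep their controllability at every period \cite[Corollary 12]{yww}. Node (\ref{eq:two}) shows that this does not extend to diagonal state matrices, even with $K=I$ and one scalar input. For this node, both the number of pathological periods and the size of the first one can reach the orders allowed by Theorems \ref{thm:count}(1) and \ref{thm:small}(1), the latter up to the constant in the exponent.
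\end{remark}

\section{Conclusion}\label{sec:con}
Limits have been established for non-pathological sampling conditions in networks with sampled transmission channels. On a controllable topology with a non-nilpotent matrix, the pathological sets are exactly the admissible sets, and an exact test for their emptiness on a cycle would solve the Continuous Skolem Problem. For a fixed node with real spectrum the number of pathological periods is $O(N^{\max\{2,\rho(A)\}})$, and the exponent is optimal for each value of $\rho(A)$. For integer data, the safe range $h<L^{-cN^2}$ can in general be improved only in the constant $c$. The sets that occur on nilpotent topologies, the best exponent for each individual state matrix, and the best value of $c$ are not determined here.

\end{document}
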